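# Semidefinite Size, Steepness and Convex Factorizations of the $\ell_0$ Pseudonorm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chancelier and De Lara proved that, for suitable source norms on $\mathbb R^d$, the $\ell_0$ pseudonorm agrees on the unit sphere with a proper convex lower semicontinuous function, called a convex factorization. We ask how small a semidefinite lift of its epigraph can be, and we give three answers. First, for the Euclidean norm, every finite nondecreasing function of $\ell_0$ that vanishes at the origin has a convex factorization of size $d^{1/2+o(1)}$, and no source norm allows a smaller exponent. Second, for any orthant-monotonic source norm, a convex factorization of $\ell_0$ that retains all Capra-subgradients, as theirs does, has size at least $d$. Third, for $\ell_0$ and the Euclidean norm, we determine the trade-off between these extremes. If subgradients may be $\kappa$ times longer than their natural scale, with $1\le\kappa\le\sqrt d$, then the least size is $d/\kappa$ up to a factor $\exp(O(\sqrt{\log 2\kappa}))$.

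## 1 Introduction

The $\ell_0$ pseudonorm of a vector of $\mathbb R^d$ is the cardinality of its support. Although it is discontinuous, Chancelier and De Lara showed that its restriction to the Euclidean unit sphere extends to a proper convex lower semicontinuous (lsc) function [2]. In [1], they proved this *convex factorization* property for nondecreasing functions of $\ell_0$, and for every source norm that is orthant-strictly monotonic together with its dual. On the sphere, the subdifferential of their convex function is the Capra-subdifferential, later computed for $\ell_0$ and the $\ell_p$ norms in [3]. They also deduced a variational formula with $d$ latent vectors, and pointed to this number as an obstacle for algorithms.

We ask how far such a formula can be compressed when *any* convex factorization is allowed. We measure a factorization by the size of the smallest semidefinite lift of its epigraph [4, 5]. The usual descriptions of sparsity, such as perspective reformulations [7] and the moment relaxations of [8], spend at least one matrix row on each coordinate. The Euclidean ball is much cheaper: Li and Shu recently proved that its smallest lift has size $\lceil2\sqrt{d-1}\rceil$ [6]. To our knowledge, no convex factorization of $\ell_0$ of size $o(d)$ was known.

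We show that, on the Euclidean sphere, counting nonzero components costs hardly more than describing the ball. Size $d^{1/2+o(1)}$ suffices, whereas every lift of the factorization of $\ell_0$ in [1] has size at least $d$. The price is paid in the length of subgradients, which we measure by a *steepness* $\kappa$, normalized so that the factorization of [1] has steepness at most $1$. Our main result (Theorem 12) is that, for the Euclidean norm and $1\le\kappa\le\sqrt d$, the least size $m(d,\kappa)$ of a convex factorization of $\ell_0$ of steepness at most $\kappa$ satisfies
$$
\frac{c\,d}{\kappa\,\log^{7/2}(2\kappa)}\ \le\ m(d,\kappa)\ \le\ \frac{9d}{\kappa}\,e^{C\sqrt{\log\kappa}} ,
$$
where $c,C>0$ are absolute constants.

The proofs borrow several ideas.

- The equation $z\circ x=x$ is a classical way to detect a support; see [8].
- We place many scalar products inside one matrix product by the construction of Behrend [9] and Ruzsa–Szemerédi [10]. Such embeddings are familiar in the theory of matrix multiplication [11, 12].
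- We reduce the steepness with random signs, in the spirit of Kashin's splitting [13].
- For functions of $\ell_0$, we simulate an arithmetic circuit with noncommutative moment and localizing matrices [14]. An earlier simulation of circuits by semidefinite programs is in [15].
- The lower bound applies Lindeberg's replacement method [16] to a log-determinant smoothing. Related work includes an invariance principle for positive spectrahedra [17] and lower bounds for self-concordant barriers of $\ell_p$ balls [18].

Sect. 2 contains the definitions and the constructions. Sect. 3 contains the lower bounds and the trade-off. Appendix A proves two lemmas on matrix products, and Appendix B proves the invariance principle used in Sect. 3.

## 2 Convex factorizations of sublinear size for the $\ell_0$ pseudonorm

We define size and steepness in §2.1, and we build the basic counting device in §2.2. We apply it to $\ell_0$ in §2.3, and to nondecreasing functions of $\ell_0$ in §2.4.

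### 2.1 Background on convex factorization and semidefinite lifts

We write $[\![j,k]\!]=\{j,\dots,k\}$, and $u\circ v$ for the entrywise product. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. The letters $c,C$ denote positive absolute constants.

Fix a *source norm* on $\mathbb R^d$, with unit sphere $\mathbb S$ and unit ball $\mathbb B$. Throughout, $\varphi:[\![0,d]\!]\to\mathbb R_+$ is nondecreasing with $\varphi(0)=0$. For $f=\varphi\circ\ell_0$, the Capra conjugate and the Capra-subdifferential at $s\in\mathbb S$ are
$$
f^{¢}(y)=\max_{x\in\mathbb S\cup\{0\}}\big(\langle x,y\rangle-f(x)\big),\qquad
\partial_{¢}f(s)=\{y: f^{¢}(y)=\langle s,y\rangle-f(s)\}.
$$

**Definition 1.** A *lift of size $m$* of a convex set is a representation of it as an affine image of a *spectrahedron of size $m$*, that is, of an affine section of the cone of real positive semidefinite $m\times m$ matrices. A *convex factorization* of $f=\varphi\circ\ell_0$ is a proper convex lsc function $L$ on $\mathbb R^d$ with $L=f$ on $\mathbb S\cup\{0\}$. Its *size* is the least size of a lift of $\operatorname{epi}L$, or $+\infty$ if there is no lift.

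When the source norm and its dual are orthant-strictly monotonic, the Fenchel conjugate $\mathcal L_0^\varphi$ of $f^{¢}$ is a convex factorization, and $\partial\mathcal L_0^\varphi=\partial_{¢}f$ on $\mathbb S$ [1, §3.1]. We call it the *canonical* factorization.

When matrix inequalities are combined, their sizes add, and affine equations cost nothing. A set with a lift is closed if the trace is bounded on the preimage of each bounded set. If $V$ is an $n\times n$ matrix, then a Schur complement gives
$$
\|V\|^2\le q\iff\exists Y:\ \begin{pmatrix}I&V\\V^\top&Y\end{pmatrix}\succeq0,\quad\operatorname{tr}Y=q .\tag{1}
$$
Finally, a convex factorization is bounded above on $\mathbb B$, so its epigraph has dimension $d+1$. For every source norm, its size $m$ therefore satisfies
$$
m(m+1)/2\ge d+1,\qquad\text{hence}\qquad m\ge\lceil\sqrt d\,\rceil .\tag{2}
$$

**Definition 2.** Let the source norm be Euclidean. For $s\in\mathbb S$, let $\mu(s)=\min\{|s_a|:s_a\ne0\}$. A convex factorization $L$ of $\ell_0$ has *steepness at most $\kappa$* if, for every $s\in\mathbb S$, there is $y\in\partial L(s)$ with $\|y\|\le2\kappa/\mu(s)^2$.

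The scale $\mu(s)^{-2}$ is the natural one, for two reasons.

First, the canonical factorization has steepness at most $1$. Indeed, $y=2s/\mu(s)^2$ satisfies $\langle y,s\rangle\ge\ell_0(s)$ and, for $x\in\mathbb S$,
$$\langle y,s-x\rangle=\|x-s\|^2/\mu(s)^2\ge\ell_0(s)-\ell_0(x),$$
so that $y\in\partial_{¢}\ell_0(s)$.

Second, every subgradient $y$ at $s$ of every convex factorization of $\ell_0$ has norm at least $\mu(s)^{-2}$. Indeed, $\ell_0$ is constant on the unit vectors with the same support as $s$, so $y$ equals some $\lambda s$ on that support. Delete a smallest nonzero component of $s$, and normalize the result if it is nonzero. The subgradient inequality at this point gives $1\le\lambda\big(1-\sqrt{1-\mu(s)^2}\big)\le\lambda\mu(s)^2$.

### 2.2 Counting with matrix products

The next two lemmas are proved in Appendix A.

**Lemma 3.** *For every integer $b\ge1$, there are an integer $n\le\sqrt b\,e^{C\sqrt{\log b}}$, linear isometries $U,X:\mathbb R^b\to\mathbb R^{n\times n}$, and a map $\Pi:\mathbb R^{n\times n}\to\mathbb R^b$ that reads $b$ distinct entries, such that*
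$$\Pi\big(U(z)X(v)\big)=z\circ v,\qquad\forall z,v\in\mathbb R^b .\tag{3}$$

**Lemma 4.** *There is an absolute constant $C_1>0$ with the following property. Put $\beta(b)=\sqrt b\,e^{C_1\sqrt{\log b}}$. In the setting of Lemma 3, there are $\sigma^1,\dots,\sigma^p\in\{-1,1\}^b$, with $np\le\beta(b)$, such that, for all $h\in\mathbb R^b$ and $\Delta_1,\dots,\Delta_p\in\mathbb R^{n\times n}$,*
$$
\Pi(\Delta_j)=\sigma^j\circ h\ \ \text{for all } j\quad\Longrightarrow\quad\|h\|_1\le\sqrt{\beta(b)}\,\max_j\|\Delta_j\|_{\rm tr}.
$$

For $n\times n$ matrices $W,Y,Z$, with $Y$ and $Z$ symmetric, we set
$$
M(z,v,W,Y,Z)=\begin{pmatrix}I&U(z)^\top&X(v)\\U(z)&Z&W\\X(v)^\top&W^\top&Y\end{pmatrix}.
$$
Lemma 3 alone yields a variational formula with one matrix inequality of size $3n=d^{1/2+o(1)}$.

**Proposition 5.** *Take $b=d$. For every $x\in\mathbb R^d$,*
$$
\ell_0(x)=\min_{z,W,Y,Z}\big\{\operatorname{tr}Z\ :\ M(z,x,W,Y,Z)\succeq0,\ \operatorname{tr}Y=\|x\|^2,\ \Pi(W)=x\big\}.
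$$

*Proof.* Write $U=U(z)$ and $X=X(x)$. The matrix inequality means that
$$\begin{pmatrix}Z-UU^\top&W-UX\\(W-UX)^\top&Y-X^\top X\end{pmatrix}\succeq0 .$$
The lower right block has trace zero, so it vanishes, and this forces $W=UX$. By (3), $z\circ x=x$. Hence $\operatorname{tr}Z\ge\|z\|^2\ge\ell_0(x)$. Equality holds when $z$ is the indicator vector of $\operatorname{supp}x$ and the displayed matrix is zero. ∎

To obtain subgradients, we need a quantitative version. For weights $\omega\in\mathbb R_+^b$, we put
$$
N_\omega(v)=\sum_{a\in\operatorname{supp}v}\omega_a,\qquad
\Theta_\omega(v)=\max_{a\in\operatorname{supp}v}\frac{\omega_a}{v_a^2},\qquad
E(v,q;\bar v)=q-2\langle v,\bar v\rangle+\|\bar v\|^2,
$$
with $\Theta_\omega(0)=0$. The function $E$ is affine in $(v,q)$, and it equals $\|v-\bar v\|^2$ when $q=\|v\|^2$.

**Proposition 6.** *There is a closed convex set $\mathcal C_\omega\subset\mathbb R^b\times\mathbb R\times\mathbb R_+$, stable under increasing the last coordinate, with a lift of size at most $3\beta(b)$, such that:*

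**(a)** *if $q\ge\|v\|^2$, then $(v,q,N_\omega(v))\in\mathcal C_\omega$;*

**(b)** *if $(v,q,t)\in\mathcal C_\omega$, then $q\ge\|v\|^2$ and*
$$t\ge N_\omega(\bar v)-\beta(b)\,\Theta_\omega(\bar v)\,E(v,q;\bar v),\qquad\forall\bar v\in\mathbb R^b .\tag{4}$$

*Proof.* Let $\gamma_a=\sqrt{\omega_a}$. We let $\mathcal C_\omega$ be the set of $(v,q,t)$ for which there exist $z$ and $(W_j,Y_j,Z_j)_{j\in[\![1,p]\!]}$ such that, for all $j$,
$$
M(z,\sigma^j\circ v,W_j,Y_j,Z_j)\succeq0,\quad\operatorname{tr}Y_j=q,\quad\operatorname{tr}Z_j=t,\quad\Pi(W_j)=\sigma^j\circ\gamma\circ v .
$$
This is a lift of size $3np\le3\beta(b)$. Each block has trace $n+q+t$, so $\mathcal C_\omega$ is closed. We can increase $q$ or $t$ by adding multiples of $I$ to the $Y_j$ or to the $Z_j$.

**(a)** We may assume that $q=\|v\|^2$. Let $z$ equal $\gamma$ on $\operatorname{supp}v$ and $0$ elsewhere. Take the $j$th block to be $R^\top R$, with $R=[\,I,\ U(z)^\top,\ X(\sigma^j\circ v)\,]$. The constraints hold by (3), with $t=N_\omega(v)$.

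**(b)** Let $\bar z$ equal $\gamma$ on $\operatorname{supp}\bar v$ and $0$ elsewhere. Fix $j$, factor the $j$th block as $R^\top R$ with $R=[R_1,R_2,R_3]$, and set
$$P=R_2-R_1U(\bar z)^\top,\qquad Q=R_3-R_1X(\sigma^j\circ\bar v).$$
Expanding, we find
$$\|P\|^2=t-2\langle z,\bar z\rangle+\|\bar z\|^2=:A,\qquad\|Q\|^2=E(v,q;\bar v)=:E .$$
Neither quantity depends on $j$. The choice $\bar v=v$ shows that $q\ge\|v\|^2$. Moreover,
$$P^\top Q=W_j-U(z)X(\sigma^j\circ\bar v)-U(\bar z)X(\sigma^j\circ v)+U(\bar z)X(\sigma^j\circ\bar v).$$
By (3), it follows that $\Pi(P^\top Q)=\sigma^j\circ h$, where
$$h=(\gamma-\bar z)\circ v-(z-\bar z)\circ\bar v .$$
Since $\|P^\top Q\|_{\rm tr}\le\|P\|\|Q\|$, Lemma 4 gives $\|h\|_1\le\sqrt{\beta(b)AE}$.

For $a\in\operatorname{supp}\bar v$, we have $z_a-\bar z_a=-h_a/\bar v_a$. Therefore $|\langle\bar z,z-\bar z\rangle|\le\sqrt{\Theta_\omega(\bar v)}\,\|h\|_1$, and
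$$
t=\|\bar z\|^2+A+2\langle\bar z,z-\bar z\rangle\ \ge\ N_\omega(\bar v)+A-2\sqrt{A\,\beta(b)\,\Theta_\omega(\bar v)\,E}.
$$
Minimizing the right side over $A\ge0$ gives (4). ∎

### 2.3 Convex factorizations of prescribed steepness

**Theorem 7.** *Let the source norm be Euclidean, and let $1\le\kappa\le\sqrt d$. Then $\ell_0$ has a convex factorization of steepness at most $\kappa$ and of size at most $9(d/\kappa)\,e^{C\sqrt{\log\kappa}}$.*

*Proof.* Let $b\in[\![1,d]\!]$. Split $x\in\mathbb R^d$ into $\lceil d/b\rceil\le2d/b$ groups $x^i$ of at most $b$ components. Let $\mathcal C^i$ be the set of Proposition 6 for the $i$th group, with unit weights, and define
$$
\mathcal E=\Big\{(x,t):\ \exists(q_i,t_i)_i,\quad(x^i,q_i,t_i)\in\mathcal C^i\ \ \forall i,\quad\sum_iq_i=1,\quad\sum_it_i=t\Big\}.
$$
This set has a lift of size at most $6d\beta(b)/b$. It is closed, because $q_i\in[0,1]$ and $t_i\in[0,t]$, and it is stable under increasing $t$. Hence it is the epigraph of a convex lsc function $L\ge0$. By Proposition 6(a), $L\le\ell_0$ on $\mathbb B$. In particular, $L$ is proper and $L(0)=0$.

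Let $s\in\mathbb S$. We sum the inequalities (4) with $\bar v=s^i$. The terms $E(x^i,q_i;s^i)$ are nonnegative and add up to $2-2\langle x,s\rangle$. Thus
$$L(x)\ge\ell_0(s)+\frac{2\beta(b)}{\mu(s)^2}\langle s,x-s\rangle,\qquad\forall x\in\mathbb R^d .$$
So $L(s)=\ell_0(s)$, and $L$ has steepness at most $\beta(b)$.

It remains to choose $b$. Put $\alpha=e^{C_1\sqrt{2\log\kappa}}$ and $b=\max\{1,\lfloor\kappa^2/\alpha^2\rfloor\}$. Then $\kappa^2/(2\alpha^2)\le b\le\kappa^2\le d$, and $\beta(b)\le\alpha\sqrt b$. If $b\ge2$, this gives $\beta(b)\le\kappa$; if $b=1$, then $\beta(b)=1\le\kappa$. The size is at most $6d\alpha/\sqrt b\le9d\alpha^2/\kappa$. ∎

### 2.4 Nondecreasing functions of the $\ell_0$ pseudonorm

As $\varphi$ need not be convex, we cannot simply compose it with the function of Theorem 7. Instead, we compute a vector whose $k$th component is nonzero exactly when $\ell_0(x)\ge k$, and we apply Proposition 6 to it. The next proposition performs one layer of this computation.

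**Proposition 8.** *Let $b,n$ be as in Lemma 3. Let $\Lambda:\mathbb R^b\to\mathbb R^b$ be linear with $\|\Lambda\|_{\rm op}\le1$, and put $\Psi(v)=\Lambda(v\circ v)$. There is a closed convex set $\Gamma\subset(\mathbb R^b\times\mathbb R)^2$, with a lift of size $8n$, such that:*

**(a)** *if $\|v\|\le1$, then $(v,\|v\|^2,\Psi(v),\|\Psi(v)\|^2)\in\Gamma$;*

**(b)** *if $(v,q,v',q')\in\Gamma$, then $\|v\|^2\le q$, $q'\le q$, and*
$$E\big(v',q';\Psi(\bar v)\big)\le4E(v,q;\bar v)\qquad\text{whenever }\|\bar v\|\le1 .$$

*Proof.* Let $A=\Lambda\Pi$ and $A'=(\mathrm{Id}-A^\top A)^{1/2}$. These linear maps on $\mathbb R^{n\times n}$ satisfy
$$\langle W,W'\rangle=\langle AW,AW'\rangle+\langle A'W,A'W'\rangle.\tag{5}$$
We let $\Gamma$ be the set of $(v,q,v',q')$ for which there is a matrix $G\succeq0$, made of $4\times4$ blocks $G_{ij}$ of order $n$, such that
$$
G_{11}=I,\quad G_{12}=X(v),\quad G_{13}=U(v),\quad\operatorname{tr}G_{22}=\operatorname{tr}G_{33}=q,\quad v'=AG_{14},
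$$
$$
\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix}\succeq\begin{pmatrix}G_{33}&G_{34}\\G_{43}&G_{44}\end{pmatrix},\qquad\|A'G_{14}\|^2\le\operatorname{tr}G_{44}-q' .\tag{6}
$$
By (1), this is a lift of size $4n+2n+2n$. By (6), $q'\le\operatorname{tr}G_{44}\le q$. All traces are thus bounded when $q$ and $q'$ are, so $\Gamma$ is closed.

**(a)** Write $U=U(v)$ and $X=X(v)$, and take $G=R^\top R$ with $R=[I,X,U,UX]$. The difference of the two matrices in (6) is $[I,X]^\top(I-U^\top U)[I,X]$, which is positive semidefinite because $\|U\|_{\rm op}\le1$. The other constraints follow from (3) and (5).

**(b)** Factor $G=R^\top R$ with $R=[R_1,R_2,R_3,R_4]$. Write $\bar U=U(\bar v)$, $\bar X=X(\bar v)$, $\bar W=\bar U\bar X$ and $E=E(v,q;\bar v)$. For every $\bar v$, we have
$$\|R_2-R_1\bar X\|^2=\|R_3-R_1\bar U\|^2=E,$$
and the choice $\bar v=v$ gives $\|v\|^2\le q$. The first inequality in (6) implies $\|R_4-R_3\bar X\|^2\le E$. When $\|\bar v\|\le1$, we deduce
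$$\|R_4-R_1\bar W\|\le\|R_4-R_3\bar X\|+\|(R_3-R_1\bar U)\bar X\|\le2\sqrt E .$$
On the other hand, (5) and the second inequality in (6) give
$$
\|R_4-R_1\bar W\|^2=\operatorname{tr}G_{44}-2\langle G_{14},\bar W\rangle+\|\bar W\|^2\ge E(v',q';A\bar W)+\|A'(G_{14}-\bar W)\|^2 .
$$
Since $A\bar W=\Psi(\bar v)$, the claim follows. ∎

**Theorem 9.** *Let the source norm be Euclidean and $d\ge2$. For every nondecreasing $\varphi:[\![0,d]\!]\to\mathbb R_+$ with $\varphi(0)=0$, the function $\varphi\circ\ell_0$ has a convex factorization of size at most $\sqrt d\,e^{C\sqrt{\log d}}$ that is subdifferentiable at every point of $\mathbb S$.*

*Proof.* Let $D=2^r$ with $d\le D<2d$, and let $b=3D$. We pad $x\in\mathbb R^d$ with zeros to obtain $v^0(x)\in\mathbb R^b$.

First, we construct linear maps $\Lambda_0,\dots,\Lambda_r$ of operator norm at most $1$ such that the recursion $v^{l+1}(x)=\Lambda_l\big(v^l(x)\circ v^l(x)\big)$ satisfies
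$$v^{r+1}_k(x)\ne0\iff\ell_0(x)\ge k,\qquad\forall k\in[\![1,d]\!].\tag{7}$$
Multiply the $D$ polynomials $\tau\mapsto\|x\|^2+\tau x_a^2$ along a binary tree, with $x_a=0$ for $a>d$. Level $l$ of the tree holds $D/2^l$ polynomials of degree at most $2^l$. We arrange inductively that their coefficients are linear functions of $v^l\circ v^l$. This holds for $l=0$.

For $l<r$, let $v^{l+1}$ list the values $(P\pm Q)(\tau)$, for $\tau\in[\![0,2^{l+1}]\!]$ and for all pairs $(P,Q)$ to be multiplied, followed by zeros. There are $2D+D/2^l\le b$ such values, and they are linear in $v^l\circ v^l$. The identity $4PQ=(P+Q)^2-(P-Q)^2$ and interpolation complete the induction step.

Let $v^{r+1}$ list the coefficients of $\tau,\dots,\tau^d$ in the full product, followed by zeros. The coefficient of $\tau^k$ is
$$\|x\|^{2(D-k)}\sum_{|J|=k}\ \prod_{a\in J}x_a^2,$$
which proves (7). Rescaling the maps $\Lambda_l$ by positive numbers multiplies each $v^l$ by a positive constant. We may therefore assume that $\|\Lambda_l\|_{\rm op}\le1$, and then $\|v^l(x)\|\le1$ for all $x\in\mathbb B$.

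Second, we build the factorization. Let $\Gamma_l$ be the set of Proposition 8 for $\Lambda_l$. Let $\omega_k=\varphi(k)-\varphi(k-1)$ for $k\le d$, and $\omega_k=0$ otherwise. By (7), $N_\omega(v^{r+1}(x))=\varphi(\ell_0(x))$. Let $\mathcal E$ be the set of $(x,t)$ for which there exist $(u^l,q_l)_{l\in[\![0,r+1]\!]}$ with
$$
u^0=v^0(x),\quad q_0\le1,\quad(u^l,q_l,u^{l+1},q_{l+1})\in\Gamma_l\ \ \forall l\in[\![0,r]\!],\quad(u^{r+1},q_{r+1},t)\in\mathcal C_\omega .
$$
It has a lift of size at most $1+8n(r+1)+3\beta(b)\le\sqrt d\,e^{C\sqrt{\log d}}$. It is closed, because $\|u^l\|^2\le q_l\le1$ for all $l$. Thus it is the epigraph of a convex lsc function $L\ge0$. The choice $u^l=v^l(x)$, $q_l=\|u^l\|^2$ shows that $L\le\varphi\circ\ell_0$ on $\mathbb B$.

Let $s\in\mathbb S$. At any feasible point, $E(u^0,q_0;v^0(s))\le2\langle s,s-x\rangle$. We apply Proposition 8(b) $r+1$ times, and then (4), to obtain
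$$L(x)\ge\varphi(\ell_0(s))+\lambda\langle s,x-s\rangle,\qquad\lambda=2\cdot4^{r+1}\beta(b)\,\Theta_\omega\big(v^{r+1}(s)\big).$$
Hence $L(s)=\varphi(\ell_0(s))$ and $\lambda s\in\partial L(s)$. ∎

By (2), no choice of source norm or of factorization can lower the exponent $1/2$.

## 3 Lower bounds on the size of convex factorizations

In §3.1, we show that retaining the Capra-subdifferential forces linear size. In §3.2, we show that the dependence on $\kappa$ in Theorem 7 is essentially optimal.

### 3.1 Convex factorizations that retain the Capra-subdifferential

The only property of an orthant-monotonic norm that we use is that setting a component to zero does not increase the norm. All the source norms in [1, Sect. 3] are orthant-monotonic.

**Theorem 10.** *Let the source norm be orthant-monotonic, and let $f=\varphi\circ\ell_0$ with $\varphi$ strictly increasing. If a convex factorization $L$ of $f$ satisfies $\partial_{¢}f(s)\subset\partial L(s)$ for all $s\in\mathbb S$, then its size is at least $d$. In particular, this holds for $\mathcal L_0^\varphi$ when the source norm and its dual are orthant-strictly monotonic.*

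*Proof.* Let $\gamma>0$ be the least increment of $\varphi$, and let $e_1,\dots,e_d$ be the standard basis. Since $f$ is nonnegative and constant on open rays, we have
$$f^{¢}(y)=\max_{x\in\mathbb B}\big(\langle x,y\rangle-f(x)\big).$$
Every maximizer $x$ satisfies
$$x_iy_i\ge\gamma,\qquad\forall i\in\operatorname{supp}x,\tag{8}$$
for otherwise setting $x_i$ to zero would increase the value.

Put $y^0=0$. For $a\in[\![1,d]\!]$, put $y^a=y^{a-1}+\theta_ae_a$, where $\theta_a$ is the largest $\theta\ge0$ such that $f^{¢}(y^{a-1}+\theta e_a)=0$. It exists because this function of $\theta$ is continuous, vanishes at $0$ and tends to $+\infty$.

For $\theta>\theta_a$, consider a maximizer $x$ for $y^{a-1}+\theta e_a$. Its value is positive. Hence $x\in\mathbb S$, and $x_a\ne0$ because $f^{¢}(y^{a-1})=0$. By (8), $\operatorname{supp}x\subset[\![1,a]\!]$ and $\theta x_a\ge\gamma$. Let $s^a\in\mathbb S$ be a cluster point of such maximizers as $\theta\downarrow\theta_a$. As $f$ is lsc and $f^{¢}(y^a)=0$, we get
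$$\operatorname{supp}s^a\subset[\![1,a]\!],\qquad\theta_as^a_a\ge\gamma,\qquad\langle s^a,y^a\rangle=f(s^a).\tag{9}$$
Thus $y^a\in\partial_{¢}f(s^a)\subset\partial L(s^a)$, which means that $L\ge\langle\cdot,y^a\rangle$.

It follows that the sets
$$F_a=\{(x,t)\in\operatorname{epi}L:\ t=\langle x,y^j\rangle\ \ \forall j\in[\![a,d]\!]\},\qquad F_{d+1}=\operatorname{epi}L,$$
are nested faces of $\operatorname{epi}L$. By (9), the point $(s^a,f(s^a))$ lies in $F_a$ and, if $a\ge2$, not in $F_{a-1}$. Also, $(0,1)\in F_{d+1}\setminus F_d$. We have found a strictly increasing chain of $d+1$ nonempty faces.

We conclude by the standard argument on chains of faces [5, §5.1]. In a lift of size $m$, the preimages of the $F_a$ form a strictly increasing chain of nonempty faces of the spectrahedron. Each is cut out by a face of the semidefinite cone, so the maximal rank increases strictly along the chain. Ranks lie in $[\![0,m]\!]$, whence $m\ge d$. ∎

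### 3.2 The trade-off between size and steepness

The preceding proof depends on exact ties between supports, which disappear when subgradients are lengthened. We replace it by the fact that a small semidefinite program can hardly distinguish product distributions with many equal moments. The proof of this fact is in Appendix B.

**Proposition 11.** *Let $\mathcal K\subset\mathbb R^d\times\mathbb R$ be an affine image of a nonempty compact spectrahedron of size $M$, and let*
$$g(w)=\min_{(\xi,\tau)\in\mathcal K}\Big(\tau+\tfrac12\|\xi-w\|^2\Big).$$
*Let $K\ge2$ be an integer. Let $\mathbf w,\mathbf w'$ be random vectors, each with independent components in $[-K,K]$, such that $\mathbb E\,\mathbf w_a^{\,j}=\mathbb E\,(\mathbf w'_a)^j$ for all $a$ and all $j\le2K-1$. Then*
$$|\mathbb Eg(\mathbf w)-\mathbb Eg(\mathbf w')|\le512K^2M+3072K^2\,16^{-K}d .$$

**Theorem 12.** *Let the source norm be Euclidean. For $\kappa\ge1$, let $m(d,\kappa)$ be the least size of a convex factorization of $\ell_0$ of steepness at most $\kappa$, and put $\bar\kappa=\min\{\kappa,\sqrt d\}$. Then*
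$$
\frac{c\,d}{\bar\kappa\,\log^{7/2}(2\bar\kappa)}\ \le\ m(d,\kappa)\ \le\ \frac{9d}{\bar\kappa}\,e^{C\sqrt{\log\bar\kappa}} .
$$

*Proof.* The upper bound is Theorem 7. For $\kappa>\sqrt d$, the lower bound follows from (2). So let $\kappa\le\sqrt d$, and let $L$ have size $m<\infty$ and steepness at most $\kappa$. We set
$$K=\lceil\log_2\kappa\rceil+8,\qquad R=\frac{\sqrt d}2,\qquad\eta=\frac1{8\kappa K}.$$

*First, we construct $\mathcal K$.* By (1) and (2), the set $\operatorname{epi}L\cap(\mathbb B\times\mathbb R)$ has a lift of size $m+2\lceil\sqrt d\rceil\le3m$. It contains $(0,0)$ and the finitely many points $(w/\|w\|,\ell_0(w))$, for $w\in[\![-K,K]\!]^d\setminus\{0\}$. We impose an upper bound on the trace, large enough to keep a preimage of each of these points. This gives a compact spectrahedron of size $M\le3m+1\le4m$. We let $\mathcal K$ be its image in the variables $(\xi,\tau)=(Rx,\eta t)$. Then
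$$g(w)\le\eta\,\ell_0(w)+\tfrac12(\|w\|-R)^2,\qquad\forall w\in[\![-K,K]\!]^d .\tag{10}$$

*Second, we show that (10) is an equality when all components of $w$ are odd.* Let $\rho=\|w\|\in[\sqrt d,K\sqrt d]$ and $s=w/\rho$, so that $\mu(s)\ge1/\rho$. Since $L$ is constant on $\mathbb S$ near $s$, its subgradients at $s$ are multiples of $s$. One of them has norm at most $2\kappa\rho^2$. For $x\in\mathbb B$, we have $\langle s,s-x\rangle\ge0$, and therefore
$$L(x)\ge d-2\kappa\rho^2\langle s,s-x\rangle .$$
By convexity of the squared norm,
$$\tfrac12\|Rx-w\|^2\ge\tfrac12(\rho-R)^2+R(\rho-R)\langle s,s-x\rangle .$$
Now $R(\rho-R)\ge\rho\sqrt d/4\ge\rho^2/(4K)=2\eta\kappa\rho^2$. Adding $\eta$ times the first inequality to the second gives $g(w)\ge\eta d+\frac12(\rho-R)^2$, as claimed.

*Third, we choose the distributions.* Let $\mathbf b+K$ be binomial with parameters $2K$ and $1/2$. The finite difference of order $2K$ annihilates polynomials of lower degree, so $\mathbb E[(-1)^{\mathbf b}\mathbf b^j]=0$ for $j\in[\![0,2K-1]\!]$. Hence $\mathbf b$ is even with probability $1/2$, and its laws conditioned on being even and on being odd share their moments up to order $2K-1$. Let $\mathbf w$ have independent components with the even law, and $\mathbf w'$ with the odd law. Then
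$$\mathbb P(\mathbf w_a=0)=2\binom{2K}K4^{-K}\ge K^{-1/2}.$$

Let $\nu^2\ge1$ be the common second moment, and put $\mathbf u=\|\mathbf w\|^2/(d\nu^2)$. This variable has mean $1$ and variance at most $K^2/(d\nu^2)$. From $\sqrt u\ge(3u-u^2)/2$, valid for $u\ge0$, and from $\mathbb E\|\mathbf w'\|\le\nu\sqrt d$, we obtain
$$\mathbb E\|\mathbf w'\|-\mathbb E\|\mathbf w\|\le\tfrac12\nu\sqrt d\,\operatorname{Var}\mathbf u\le\frac{K^2}{2\sqrt d}.$$
As $\mathbb E\|\mathbf w\|^2=\mathbb E\|\mathbf w'\|^2$, the first two steps give
$$\mathbb Eg(\mathbf w')-\mathbb Eg(\mathbf w)\ge\frac{\eta d}{\sqrt K}-R\big(\mathbb E\|\mathbf w'\|-\mathbb E\|\mathbf w\|\big)\ge\frac d{8\kappa K^{3/2}}-\frac{K^2}4 .$$

*Finally, we apply Proposition 11.* It yields
$$\frac d{8\kappa K^{3/2}}\le\frac{K^2}4+2048K^2m+3072K^2\,16^{-K}d .$$
We have $2^K\ge256\kappa$, and $8^K\ge192K^{7/2}$ because $K\ge8$. So the last term is at most half of the left side. We conclude that $m\ge2^{-16}d/(\kappa K^{7/2})$. ∎

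In particular, for fixed $\theta\ge0$, we have $m(d,d^\theta)=d^{\max\{1-\theta,\,1/2\}+o(1)}$. Moreover, for a sequence $\kappa_d\ge1$, we have $m(d,\kappa_d)=o(d)$ if and only if $\kappa_d\to\infty$.

## 4 Conclusion

The properties established in [1] have different semidefinite costs. For the Euclidean source norm, convex factorization with nonempty subdifferentials on the sphere is possible at size $d^{1/2+o(1)}$, for every nondecreasing $\varphi$ considered there. For strictly increasing $\varphi$, keeping the whole Capra-subdifferential requires size at least $d$. For $\ell_0$ itself and $1\le\kappa\le\sqrt d$, the least size at steepness $\kappa$ is $d/\kappa$, up to a factor subpolynomial in $\kappa$.

These results concern the order of the matrices. The lifts still have at least $d$ scalar variables, and we make no claim about running times. We have not determined whether the factor $e^{C\sqrt{\log\kappa}}$, which comes mainly from Behrend's construction, is necessary.

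## A Entrywise products inside matrix products

### A.1 Proof of Lemma 3

For $b=1$, take $n=1$. Let $b\ge2$. By Behrend's theorem [9], for every $N\ge1$ there is $T_N\subset[\![1,N]\!]$, with $|T_N|\ge Ne^{-C\sqrt{\log N}}$, in which $t_1+t_2=2t$ implies $t_1=t_2=t$. Take the least $N$ such that $N|T_N|\ge b$. Then $N\le b$ and $(N-1)^2\le b\,e^{C\sqrt{\log b}}$. So $n=3N$ obeys the stated bound, after increasing $C$.

Choose $b$ distinct pairs $(i_a,t_a)\in[\![1,N]\!]\times T_N$. Let $U(z)$ have entry $z_a$ at position $(i_a,i_a+t_a)$, and let $X(v)$ have entry $v_a$ at position $(i_a+t_a,i_a+2t_a)$, all other entries being zero. Let $\Pi(W)_a=W_{i_a,\,i_a+2t_a}$. In each of the three cases, the $b$ positions are distinct.

A nonzero term of $\sum_jU(z)_{i_a,j}X(v)_{j,\,i_a+2t_a}$ requires that $j-i_a$ and $i_a+2t_a-j$ both lie in $T_N$. Their sum is $2t_a$, so $j=i_a+t_a$. The sum is therefore $z_av_a$. ∎

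### A.2 Proof of Lemma 4

For $b=1$, take $n=p=1$ and $\sigma^1=1$. Let $b\ge2$. We use two standard facts.

- Suppose that changing one of $l$ independent variables changes a function $F$ by at most $\delta$. Then $\mathbb P(F\ge\mathbb EF+t)\le\exp(-2t^2/(l\delta^2))$ for $t\ge0$ [19].
- An $n\times n$ standard Gaussian matrix has expected operator norm at most $2\sqrt n$ [20]. By Jensen's inequality, a matrix with independent uniform signs in prescribed positions and zeros elsewhere then has expected operator norm at most $\sqrt{\pi/2}\cdot2\sqrt n\le3\sqrt n$.

Let $\mathcal T=\{\Pi(\Delta):\|\Delta\|_{\rm tr}\le1\}$. This is a compact convex subset of $[-1,1]^b$ that contains $0$. For nonempty $J\subset[\![1,b]\!]$ and $\tau\in\{-1,1\}^J$, define
$$
\theta_J=\frac{6\sqrt n}{|J|},\qquad F_J(\tau)=\max\Big\{\sum_{a\in J}\tau_au_a:\ u\in\mathcal T,\ |u_a|\le2\theta_J\ \ \forall a\in J\Big\}.
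$$
For uniform $\tau$, the duality of the trace and operator norms gives $\mathbb EF_J\le3\sqrt n$. Changing one sign changes $F_J$ by at most $4\theta_J$. Hence $\mathbb P(F_J\ge6\sqrt n)\le e^{-|J|/32}$.

Let $p=\lceil32\log(6b)\rceil$, and draw $\sigma^1,\dots,\sigma^p$ independently and uniformly. For fixed $(J,\tau)$, the probability that $F_J(\sigma^j_J\circ\tau)\ge6\sqrt n$ for all $j$ is at most $(6b)^{-|J|}$. There are at most $(2b)^l$ pairs $(J,\tau)$ with $|J|=l$, and $\sum_{l\ge1}3^{-l}<1$. We can therefore fix the signs so that
$$\forall(J,\tau),\ \exists j:\qquad F_J(\sigma^j_J\circ\tau)<6\sqrt n .\tag{11}$$

By homogeneity, it suffices to bound $\|h\|_1$ when $\sigma^j\circ h\in\mathcal T$ for all $j$. For $\theta>0$, let $J=\{a:\theta<|h_a|\le2\theta\}$. Suppose that $\theta|J|\ge6\sqrt n$. Then $\theta_J\le\theta$, so all the vectors $(\theta_J/\theta)\,\sigma^j\circ h$ are admissible in the definition of $F_J$. They contradict (11) for $\tau=\operatorname{sign}(h_J)$. Hence $\theta|J|<6\sqrt n$, and $\sum_{a\in J}|h_a|\le12\sqrt n$.

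We sum over $\theta=2^{-1},\dots,2^{-\lceil\log_2b\rceil}$. The remaining components have modulus at most $1/b$, so
$$\|h\|_1\le12\sqrt n\,\lceil\log_2b\rceil+1 .$$
If $C_1$ is large enough, both $np$ and the square of this bound are at most $\beta(b)$, for all $b\ge2$. ∎

## B An invariance principle for semidefinite lifts

We prove Proposition 11. Let $\mathcal P$ be the compact spectrahedron, and let $S\mapsto(\xi(S),\tau(S))$ be the affine map onto $\mathcal K$. If $\mathcal P$ is a point, then $g$ is quadratic and the two expectations are equal. Otherwise, we restrict all matrices to the range of a relative interior point of $\mathcal P$. This does not increase $M$, so we may assume that $\mathcal P$ contains a positive definite matrix.

For $\delta>0$, define
$$
J_w(S)=\tau(S)+\tfrac12\|\xi(S)-w\|^2,\qquad g_\delta(w)=\min_{S\in\mathcal P,\ S\succ0}\big(J_w(S)-\delta\log\det S\big).
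$$
The minimum is attained at a unique matrix $S_\delta$, which depends on $w$.

### B.1 Approximation

We claim that
$$g\le2g_\varepsilon-g_{2\varepsilon}\le g+2\varepsilon M,\qquad\forall\varepsilon>0 .\tag{12}$$
Convexity of $J_w$ and optimality of $S_\delta$ give, for every $S\in\mathcal P$,
$$J_w(S)\ge J_w(S_\delta)+\delta\langle S_\delta^{-1},S-S_\delta\rangle\ge J_w(S_\delta)-\delta M .$$
Hence $g(w)\le J_w(S_\delta)\le g(w)+\delta M$. Testing $S_\varepsilon$ in the definition of $g_{2\varepsilon}$, and $S_{2\varepsilon}$ in that of $g_\varepsilon$, gives
$$J_w(S_\varepsilon)\le2g_\varepsilon(w)-g_{2\varepsilon}(w)\le J_w(S_{2\varepsilon}).$$
This proves (12).

### B.2 Analyticity

**Lemma 13.** *Let $w,e\in\mathbb R^d$ with $\|e\|=1$. For real $\zeta$ with $|\zeta|<\sqrt\delta/4$, the function $\zeta\mapsto g_\delta(w+\zeta e)$ is the sum of an affine function and of a function $r$ that extends holomorphically to the disk $|\zeta|<\sqrt\delta/4$, where $|r|\le\delta$.*

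*Proof.* We parametrize the affine hull of $\mathcal P$ by $S=S_\delta^{1/2}(I+H)S_\delta^{1/2}$, where $H$ ranges over a linear space $\mathcal H$ of symmetric matrices. Write $\xi(S)=\xi(S_\delta)+DH$, with $D:\mathcal H\to\mathbb R^d$ linear. By first order optimality of $S_\delta$, the objective that defines $g_\delta(w+\zeta e)$ equals
$$
g_\delta(w)+\zeta\langle e,w-\xi(S_\delta)\rangle+\tfrac12\|DH-\zeta e\|^2+\delta\big(\operatorname{tr}H-\log\det(I+H)\big).\tag{13}
$$
For $\|H\|\le1/4$, let $N(H)$ be the orthogonal projection of $\sum_{j\ge2}(-H)^j$ onto $\mathcal H$. Stationarity of (13) in $H$ reads
$$H=(D^\top D+\delta)^{-1}\big(\zeta D^\top e+\delta N(H)\big).\tag{14}$$

We complexify $\mathcal H$ and the linear maps involved, which preserves their operator norms. On the ball $\|H\|\le1/4$, we have $\|N(H)\|\le\sum_{j\ge2}4^{-j}=1/12$, and $N$ is Lipschitz with constant $\sum_{j\ge2}j4^{1-j}=7/9$. The singular value decomposition of $D$ gives
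$$\|(D^\top D+\delta)^{-1}D^\top\|_{\rm op}\le\frac1{2\sqrt\delta},\qquad\|D(D^\top D+\delta)^{-1}D^\top-I\|_{\rm op}\le1 .$$
For complex $|\zeta|<\sqrt\delta/4$, the right side of (14) thus has norm at most $1/8+1/12<1/4$, and it is a contraction of the ball. Its fixed point $H(\zeta)$ is a uniform limit of holomorphic iterates, so it is holomorphic. For real $\zeta$, it is real, and it minimizes the convex function (13).

We can therefore take
$$r(\zeta)=\frac12\sum_{a=1}^d\big(DH(\zeta)-\zeta e\big)_a^2+\delta\sum_{j\ge2}\frac{\operatorname{tr}\big((-H(\zeta))^j\big)}j .$$
By (14), $\|DH(\zeta)-\zeta e\|\le|\zeta|+\sqrt\delta/24\le\sqrt\delta/3$. Since $|\operatorname{tr}H^j|\le\|H\|^j$ for $j\ge2$, we get $|r|\le\delta/18+\delta/24\le\delta$. ∎

### B.3 Proof of Proposition 11

Let $\varepsilon=256K^2$ and $\delta\in\{\varepsilon,2\varepsilon\}$. The disk in Lemma 13 has radius at least $4K$. By Cauchy's estimates, the $j$th Taylor coefficient of $r$ has modulus at most $\delta(4K)^{-j}$. Hence, on $[-K,K]$, the function $\zeta\mapsto g_\delta(w+\zeta e)$ differs from a polynomial of degree at most $2K-1$ by at most
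$$\delta\sum_{j\ge2K}4^{-j}=\tfrac43\,\delta\,16^{-K}.$$

We take $\mathbf w$ and $\mathbf w'$ independent, and we replace the components of $\mathbf w$ by those of $\mathbf w'$, one at a time. At step $a$, we condition on the other components, and we apply this approximation with $e=e_a$ at the point whose $a$th component is zero. The polynomial has the same expectation under both laws. Each step thus changes the expectation of $g_\delta$ by at most $3\delta16^{-K}$, and
$$|\mathbb Eg_\delta(\mathbf w)-\mathbb Eg_\delta(\mathbf w')|\le3d\,\delta\,16^{-K}.$$
Together with (12), this gives
$$|\mathbb Eg(\mathbf w)-\mathbb Eg(\mathbf w')|\le2\varepsilon M+12d\,\varepsilon\,16^{-K}=512K^2M+3072K^2\,16^{-K}d .\qquad∎$$
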